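# Constrained Reinforcement Learning under Hidden Long-Memory Traffic: Exact KKT Convergence at the Optimal Interaction Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware constrained reinforcement learning (CRL) is known to approach Karush-Kuhn-Tucker (KKT) points up to a critic error, provided that the latent traffic context is inferred exactly, the system mixes geometrically, and the initial policy is feasible. This paper removes the error and these three provisos for a modified successive convex approximation algorithm. The context may be any hidden, exogenous, $\beta$-mixing process, Markov or not. The controlled state need only forget its initial value given the context. From any initial policy, almost surely every limiting point satisfying the Slater condition is an exact KKT point. For regular constraints, a feasible start, and mixing coefficients $O(l^{-\gamma})$, the algorithm finds an $\epsilon$-KKT point within $\tilde O(\epsilon^{-2-\max\{1,1/\gamma\}})$ timeslots of one trajectory. A variant does so without knowing $\gamma$. Finally, we prove a lower bound that matches this cost up to logarithms throughout the long-memory range $0<\gamma\le1$, even for learners that observe the context.

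## I. Introduction

Power scheduling for extended reality (XR) must save energy while keeping packet dropout rates below given levels, under traffic whose statistics change over time. Wang and Liu [1] modeled this task as a dynamic parameter-constrained Markov decision process (DP-CMDP) driven by a latent context. They solved it by an Actor-Critic form of constrained stochastic successive convex approximation (CSSCA) [2], [3]. Their Theorem 1 states that, from a feasible initial policy, limiting points satisfying the Slater condition meet the KKT conditions up to the Q-network error $\epsilon_Q$. It gives no rate for the KKT residual.

That theorem assumes that the context is recovered without error and that the state and context together are uniformly geometrically ergodic. However, a finite window of packets generally cannot identify an arrival rate. Moreover, video traffic exhibits long-range dependence [4], a behavior also produced by heavy-tailed activity periods [5]. This raises the question of what can be guaranteed, and at what cost, when the context stays hidden and mixes slowly.

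Related CRL analyses also rely on geometric mixing. The CSSCA algorithms in [6], [7] converge asymptotically from a feasible start, up to a critic error. Finite-time stationarity bounds for a Lagrangian Actor-Critic appear in [8]. Under Fisher non-degeneracy, [9] obtains an $\tilde O(T^{-1/2})$ optimality gap up to policy and critic approximation errors, which is a different criterion from ours. With independent samples, $\epsilon$-KKT points can be found at cost $O(\epsilon^{-3})$ for deterministic inequality constraints [10] and stochastic equality constraints [11]. For stochastic inequality constraints, [12] combines an exact penalty with variance reduction, and [13] shows that all limiting points are KKT points under a Sard-type condition.

Slowly mixing data have been studied in convex optimization [14], [15], stochastic approximation [16], and non-convex stochastic gradient descent [17]. In particular, [15], [17] control mini-batch errors by averaged mixing coefficients, an idea that we also use. These works do not treat constrained policy optimization. On the converse side, the policy-gradient lower bounds in [18] concern a black-box model that hides states and actions. To the best of our knowledge, the optimal interaction cost under a long-memory context has not been determined. The main contributions are as follows.

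- **Exact KKT convergence with a hidden context:** Theorem 1-1) gives the conclusion of [1, Theorem 1] with zero error, for the policy that is actually executed. It needs neither accurate context inference, a geometrically mixing context, a feasible start, nor a Sard-type condition.
- **Finite interaction cost:** Theorem 1-2) gives a bound for every mixing profile. For decay $l^{-\gamma}$ with $\gamma\le1$, the bound is $\tilde O(\epsilon^{-2-1/\gamma})$. By comparison, spacing $\epsilon^{-3}$ samples by the $\epsilon$-mixing time would take $\epsilon^{-3-1/\gamma}$ timeslots.
- **A matching lower bound:** Theorem 2 shows that the exponent $2+1/\gamma$ is optimal for every $\gamma\in(0,1]$. The learner may know the policy class, observe everything along its trajectory, and take arbitrary actions.

The upper bounds concern the algorithm of Section III, which changes both the Actor step and the Critic step of [1].

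## II. System Model and Problem Formulation

### A. System Model

All spaces are standard Borel. The context sequence $z_1,z_2,\ldots$ is exogenous: it is drawn independently of the initial state and of all other random seeds. Given this sequence,

$$a_t\sim\pi_\theta(\cdot\mid o(x_t)),\qquad x_{t+1}\sim P^{z_t}(\cdot\mid x_t,a_t).$$

The learner sees the observation $o(x_t)$, its action, and the costs $C_k(x_t,a_t)$ for $k=0,\ldots,K$, where $K\ge1$. It follows a single trajectory without resets.

In XR scheduling, $x_t$ contains the queues, the channels, and the window of recent transitions read by the context encoder. The cost $C_0$ is the normalized power, and $C_k$ is the dropout indicator of user $k$ minus the allowed rate. We regard the encoder's random output as part of the action, so $\theta$ may contain the weights of both the encoder and the scheduler. Nothing is assumed about the encoder's accuracy.

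### B. Problem Formulation

We consider

$$\min_{\theta\in\Theta}f_0(\theta)\quad\text{s.t.}\quad f_k(\theta)\le0,\ \ k=1,\ldots,K,\qquad f_k(\theta)\triangleq\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\theta\, C_k(x_t,a_t),\tag{1}$$

where $\Theta$ is compact and convex. Let $v(\theta)=\max\{0,f_1(\theta),\ldots,f_K(\theta)\}$ and $U(\theta)=\{u:\|u\|\le1,\ \theta+u\in\Theta\}$. Unmarked norms are Euclidean or spectral. For $\lambda\in\mathbb R_+^K$, define

$$\Gamma(\theta,\lambda)=\max_{u\in U(\theta)}-\Big(\nabla f_0+\sum_{k\ge1}\lambda_k\nabla f_k\Big)^{\!\top}u,\qquad \mathcal R(\theta,\lambda)=\Gamma+v+\sum_{k\ge1}\lambda_k|f_k|.\tag{2}$$

Then $\mathcal R=0$ is exactly the KKT system of (1). If $\Theta$ contains the unit ball around $\theta$, then $\Gamma$ is the norm of the Lagrangian gradient. We call $\theta$ an *$\epsilon$-KKT point* if $\mathcal R(\theta,\lambda)\le\epsilon$ for some $\lambda\ge0$.

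Fix a surrogate curvature $\zeta>0$. Following [1], [2], the *Slater condition* holds at $\theta$ if there is $d\in\Theta-\theta$ such that

$$f_k(\theta)+\nabla f_k(\theta)^\top d+\zeta\|d\|^2<0,\qquad k=1,\ldots,K.\tag{3}$$

Unequal curvatures $\zeta_k$ are covered by taking their minimum. For finite-time bounds, we use the margin

$$s(\theta)=\max_{u\in U(\theta)}\Big[v(\theta)-\max_{k\ge1}\big(f_k(\theta)+\nabla f_k(\theta)^\top u\big)\Big].$$

For $\nu\in(0,1]$, problem (1) is *$\nu$-regular* if $s(\theta)\ge\nu$ whenever $v(\theta)\le\nu$.

**Remark 1.** The maximum of a jointly continuous function over $u\in U(\theta)$ is lower semicontinuous in the remaining variables. Indeed, if $\theta_j\to\theta$ and $u\in U(\theta)$, then $(\theta+u-\theta_j)/\max\{1,\|\theta+u-\theta_j\|\}$ belongs to $U(\theta_j)$ and tends to $u$. At a feasible point, (3) implies $s>0$, by taking a small multiple of $d$. By compactness, (1) is therefore $\nu$-regular for some $\nu$ if the Slater condition holds at every feasible point.

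## III. The Long-Memory Constrained Reinforcement Learning Algorithm

### A. Outline of the Algorithm

The algorithm runs in epochs $n=1,2,\ldots$. Given constants $\alpha\ge1$ and $q_0\ge3$, set

$$\ell_n=\log(n+2),\quad q_n=\lceil q_0n\ell_n^7\rceil,\quad\mu_n=1/q_n,\quad H_n=\lceil\log^2q_n\rceil,\quad\delta_n=(\alpha\ell_n)^{-2}.$$

A *frame* consists of $H_n$ consecutive timeslots under one policy, and a *batch* consists of $B_n$ consecutive frames. We omit $n$ when the epoch is fixed.

> **Algorithm 1.** Input: $\theta_{1,0}\in\Theta$, $\alpha$, $q_0$, and $\{B_n\}$. In epoch $n$:
>
> 1. Run $q$ batches at $\theta_0$ and initialize the estimates by (6).
> 2. For $i=0,\ldots,q-1$, obtain $u_i$ and $\theta_{i+1}$ from the Actor step. Then run one batch and update the estimates by (7).
> 3. Set $\theta_{n+1,0}=\theta_{n,q_n}$.

### B. The Actor Step

Let $\hat f_{k,i}$ and $\hat g_{k,i}$ estimate $f_k(\theta_i)$ and $\nabla f_k(\theta_i)$, and let $\hat v_i=\max\{0,\hat f_{1,i},\ldots,\hat f_{K,i}\}$. Form the convex surrogate

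$$\hat m_i(u)=\hat g_{0,i}^\top u+\Lambda_i\max_{k\ge1}\big(\hat f_{k,i}+\hat g_{k,i}^\top u\big)_+,\qquad\Lambda_i=\frac{\alpha}{\sqrt{\hat v_i+\delta}}.\tag{4}$$

Let $u_i$ be its minimum-norm minimizer over $U(\theta_i)$, and set $\theta_{i+1}=\theta_i+\mu u_i$.

This subproblem is always feasible and replaces the two alternative updates of CSSCA. Linearized penalty models [19], penalized CSSCA [20], and square-root penalties [21] are known tools. The square root is useful here because it matches the quadratic term in (3).

### C. The Critic Step

We replace the Q-networks by likelihood-ratio estimates, which do not require a fully observed state [22]. In a frame, let $\tilde C_k$ be the cost in the last timeslot, and define

$$\psi_t=\nabla_\theta\log\pi_\theta(a_t\mid o(x_t)),\qquad S=\sum_{t=1}^H\psi_t,\qquad W=SS^\top+\sum_{t=1}^H\nabla_\theta\psi_t.$$

Let $F_k^H(\theta;x,\mathbf z)$ be the mean of $\tilde C_k$ given the first state $x$ and the contexts $\mathbf z$ of the frame. Under the same conditioning,

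$$\mathbb E[\tilde C_kS]=\nabla F_k^H,\qquad\mathbb E[\tilde C_kW]=\nabla^2F_k^H.\tag{5}$$

Write $\hat{\mathbb E}$ for the average over the frames just collected. The first $q$ batches of an epoch give

$$\hat f_{k,0}=\hat{\mathbb E}[\tilde C_k],\qquad\hat g_{k,0}=\hat{\mathbb E}[\tilde C_kS].\tag{6}$$

After Actor step $i$, each frame of the next batch is run at $\theta_i+\tau\mu u_i$, with a fresh $\tau$ uniform on $[0,1]$. Then

$$\hat f_{k,i+1}=\hat f_{k,i}+\mu\,\hat g_{k,i}^\top u_i,\qquad\hat g_{k,i+1}=\hat g_{k,i}+\mu\,\hat{\mathbb E}[\tilde C_kWu_i].\tag{7}$$

The gradient update is the Hessian-aided form [23] of SPIDER [24]. It requires only Hessian-vector products.

## IV. Theoretical Analyses of Algorithm Convergence

### A. Key Assumptions on Problem and Batch Sizes

Below, $d_{\rm TV}$ is the largest difference in probability over all events.

**Assumption 1** *(Problem structure).* There are constants $G,L,c_\rho\ge1$ and $\rho\in(0,1)$ such that:

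1. $|C_k|\le1$ for all $k$.
2. On an open convex set containing $\Theta$, the policy has a positive density that is twice continuously differentiable in $\theta$. For every observation, $\mathbb E_{a\sim\pi_\theta}\|\psi\|^4\le G^4$ and $\mathbb E_{a\sim\pi_\theta}\|\nabla\psi\|^2\le G^4$.
3. For every $\theta\in\Theta$, every fixed context path, and every $l\ge0$, the laws of $x_{l+1}$ from any two initial states are within $c_\rho\rho^l$ in total variation.
4. There are a shift-invariant law $\mathbb Q$ on context paths and a non-increasing sequence $\beta(l)\to0$, with $\beta(0)=1$, such that for all $t\ge0$ and $l\ge1$,
$$d_{\rm TV}\big(\mathrm{Law}(z_{1:t},z_{t+l:\infty}),\ \mathrm{Law}(z_{1:t})\otimes\mathbb Q\big)\le\beta(l).$$
5. The gradients $\nabla f_k$, which exist by Lemma 1, are bounded by $L$ and are $L$-Lipschitz on $\Theta$.

The moment bounds in Assumption 1-2) justify the differentiation under the integral in (5). Assumption 1-3) concerns only the controlled state. In XR, hard deadlines empty the queues after a run of timeslots without arrivals, however persistent the context is.

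Assumption 1-4) is $\beta$-mixing, with a possibly non-stationary start. For example, suppose that the context is redrawn independently at the times of a stationary aperiodic renewal process. If the durations have a finite moment of order $1+\gamma$, renewal coupling gives $\beta(l)=O(l^{-\gamma})$ [25].

The ergodicity condition of [1] is a special case of 1-3) and 1-4). It suffices to take their augmented state as $x_t$ and let our context be constant.

**Assumption 2** *(Batch sizes).* The deterministic integers $B_n$ satisfy

$$\bar\beta(B_n)\le1/q_n,\qquad\text{where}\quad\bar\beta(B)\triangleq\frac1B\sum_{l=0}^{B-1}\beta(l).$$

Since $\bar\beta$ is non-increasing and tends to zero, such batch sizes always exist.

### B. Convergence Analyses

First, we show that short frames suffice, however long the memory of the context is.

**Lemma 1** *(Accuracy of finite frames).* Under Assumptions 1-1) to 1-4), each $f_k$ exists and is continuously differentiable on $\Theta$. There is $\kappa_H=O(H\rho^H)$, with a constant depending only on $G,c_\rho,\rho$, such that for $r=0,1$ and all $\theta,x,x',\mathbf z$,

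$$\|\nabla^rF_k^H(\theta;x,\mathbf z)-\nabla^rF_k^H(\theta;x',\mathbf z)\|\le\kappa_H,\qquad\|\mathbb E_{\mathbb Q}\nabla^rF_k^H(\theta;x,\cdot)-\nabla^rf_k(\theta)\|\le\kappa_H.$$

*Proof:* See Appendix A. ∎

Next, define the estimation error of epoch $n$ by

$$\mathcal E_n=L\mu+\sum_{k=0}^K\Big(|\hat f_{k,0}-f_k(\theta_0)|+\mu\sum_{i<q}\|\hat g_{k,i}-\nabla f_k(\theta_i)\|\Big).$$

**Lemma 2** *(Convergence rate of the surrogate functions).* Under Assumption 1,

$$\mathbb E\,\mathcal E_n=O\Big(\log^4q_n\cdot\big(\bar\beta(B_n)+1/q_n\big)\Big),$$

with a constant depending only on $K,G,L,c_\rho,\rho$.

*Proof:* See Appendix B. ∎

The optimal exponent comes from the fact that $\bar\beta$ enters linearly. A single batch has root-mean-square error $\tilde O(\sqrt{\bar\beta})$, but only its predictable part, of mean size $\tilde O(\bar\beta)$, accumulates linearly across batches.

To measure progress, let

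$$m_{\theta,\Lambda}(u)=\nabla f_0(\theta)^\top u+\Lambda\max_{k\ge1}\big(f_k(\theta)+\nabla f_k(\theta)^\top u\big)_+,$$

$$\chi(\theta,\Lambda)=\max_{u\in U(\theta)}\big[m_{\theta,\Lambda}(0)-m_{\theta,\Lambda}(u)\big]\ge0,\qquad\Phi_n=f_0+2\alpha\sqrt{v+\delta_n}.$$

Write $\chi_{n,i}=\chi(\theta_{n,i},\Lambda_{n,i})$.

**Lemma 3** *(Pathwise descent).* For every $n$ and $0\le j\le q_n$,

$$\Phi_n(\theta_{n,j})+\sum_{(n',i)}\mu_{n'}\chi_{n',i}\le\Phi_1(\theta_{1,0})+8\alpha^2\sum_{n'\le n}\ell_{n'}\mathcal E_{n'},$$

where the first sum runs over all Actor steps taken before reaching $\theta_{n,j}$.

**Lemma 4** *(Recovery of multipliers).* If $\Lambda s(\theta)\ge4L$, there is $\lambda\ge0$ with $\|\lambda\|_1\le2L/s(\theta)$ and $\mathcal R(\theta,\lambda)\le2\chi(\theta,\Lambda)$.

*Proof of Lemmas 3 and 4:* See Appendix C. ∎

These lemmas yield the main convergence theorem.

**Theorem 1** *(Global convergence and interaction cost of Algorithm 1).* Let Assumptions 1 and 2 hold.

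1. Let $\alpha>L/(2\sqrt\zeta)$. For any initial point and any $q_0\ge3$, almost surely every limiting point of $\{\theta_{n,i}\}$ that satisfies the Slater condition is an exact KKT point of (1).

2. Let (1) be $\nu$-regular, let $\theta_{1,0}$ be feasible, and let $\alpha^2\ge12L/\nu$ and $p\in(0,1/2)$. Suppose $q_0$ exceeds a constant depending only on $K,G,L,c_\rho,\rho,\alpha,p$. With probability at least $1-p$, all iterates satisfy $v(\theta_{n,i})\le7/\alpha^2$, every limiting point is a KKT point, and
$$\sum_{n=1}^\infty\frac1{q_n}\sum_{i<q_n}\mathcal R(\theta_{n,i},\lambda_{n,i})\le10\tag{8}$$
for some multipliers with $\|\lambda_{n,i}\|_1\le2L/\nu$.

In case 2), let $N=\lceil10/(p\epsilon)\rceil$, draw $n\le N$ uniformly, and then draw $i<q_n$ uniformly. The point $\theta_{n,i}$ is $\epsilon$-KKT with probability at least $1-2p$. With the smallest admissible batch sizes, at most $2Nq_NH_NB_N$ timeslots are used. If $\beta(l)=O(l^{-\gamma})$ for some $\gamma>0$, this number is

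$$\tilde O\big(\epsilon^{-2-\max\{1,1/\gamma\}}\big).\tag{9}$$

*Proof:* Put $\mathcal E=8\alpha^2\sum_n\ell_n\mathcal E_n$. Since $\log q_n=O(\ell_n\log q_0)$, Lemma 2 gives

$$\mathbb E\,\mathcal E=O\Big(\frac{\alpha^2\log^4q_0}{q_0}\sum_n\frac1{n\ell_n^2}\Big)=O\Big(\frac{\alpha^2\log^4q_0}{q_0}\Big).\tag{10}$$

*Part 1).* Fix a sample path with $\mathcal E<\infty$. Because $\Phi_n\ge-1$, Lemma 3 gives $\sum\mu_n\chi_{n,i}<\infty$. The step sizes sum to infinity, since each epoch contributes one.

Let $\theta^*$ be a limiting point and let $r>0$. The iterates either eventually stay within $2r$ of $\theta^*$, or travel infinitely often from distance at most $r$ to distance more than $2r$. Each step has length at most $\mu_n$. In both cases, the step sizes of the iterates within $2r$ of $\theta^*$ sum to infinity. Letting $r\downarrow0$, we obtain a subsequence along which

$$\theta_{n,i}\to\theta^*,\qquad\chi_{n,i}\to0.\tag{11}$$

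By (16) in Appendix C and $\mathcal E_n\to0$, we also have $\hat v_{n,i}\to v^*\triangleq v(\theta^*)$ along it. Suppose (3) holds at $\theta^*$ with direction $d$.

If $v^*>0$, then $d\ne0$ and $\Lambda_{n,i}\to\Lambda^*=\alpha/\sqrt{v^*}$. Remark 1 gives $\chi(\theta^*,\Lambda^*)=0$. On the other hand, for small $\tau>0$ we have $\tau d\in U(\theta^*)$ and

$$\max_{k\ge1}(f_k+\tau\nabla f_k^\top d)_+\le(1-\tau)v^*-\tau\zeta\|d\|^2.$$

The arithmetic-geometric mean inequality now gives the contradiction

$$\chi(\theta^*,\Lambda^*)\ge\tau\big[\Lambda^*(v^*+\zeta\|d\|^2)-L\|d\|\big]\ge\tau\|d\|\,(2\alpha\sqrt\zeta-L)>0.$$

Hence $v^*=0$, so $\Lambda_{n,i}\to\infty$ along the subsequence. By Remark 1, eventually $s(\theta_{n,i})\ge s(\theta^*)/2>0$. Lemma 4 supplies bounded multipliers whose residuals tend to zero. Any limit $\lambda^*$ of these multipliers satisfies $\mathcal R(\theta^*,\lambda^*)=0$, again by Remark 1.

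*Part 2).* By (10) and Markov's inequality, $\mathcal E\le1$ with probability at least $1-p$ for large $q_0$. Feasibility gives $\Phi_1(\theta_{1,0})\le3$. On this event, Lemma 3 and $f_0\ge-1$ give

$$2\alpha\sqrt{v(\theta_{n,i})+\delta_n}\le5\ \text{ for all }n,i,\qquad\sum\mu_n\chi_{n,i}\le5.$$

Thus $v(\theta_{n,i})\le7/\alpha^2\le\nu$, and so $s(\theta_{n,i})\ge\nu$. Since $\mathcal E_n\le1/(8\alpha^2)$, (16) also gives $\hat v_{n,i}+\delta_n\le9/\alpha^2$. Therefore $\Lambda_{n,i}\ge\alpha^2/3\ge4L/\nu$, and Lemma 4 proves (8). The subsequence (11) and the bounded multipliers show that every limiting point is a KKT point.

Given a path satisfying (8), the random output has mean residual at most $10/N$. Markov's inequality gives the stated success probability. Epoch $n$ uses $2q_nH_nB_n$ timeslots. Finally, $\bar\beta(B)=\tilde O(B^{-\min\{\gamma,1\}})$ and $q_N=\tilde O(N)$, which proves (9). ∎

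**Remark 2.** The executed policies lie between consecutive iterates, so they have the same limiting points. Second derivatives of the policy are needed only for the cost bound. If each gradient is instead estimated afresh by (6), the proofs of the lemmas and of part 1) apply to continuously differentiable policies with $\mathbb E\|\psi\|^2\le G^2$.

**Corollary 1** *(Unknown memory).* In the setting of Theorem 1-2), there is a procedure that does not use $\beta$ and has the following property. Given $T=4^m$ with $m\ge1$, it uses $\tilde O(T)$ timeslots. If $\beta(l)=O(l^{-\gamma})$, its output is $\tilde O(T^{-1/(2+\max\{1,1/\gamma\})})$-KKT with probability at least $1-3p$.

*Proof:* For each $N=1,2,4,\ldots,2^m$, run $N$ epochs from $\theta_{1,0}$ with batch size $T/N^2$, and draw a candidate as in Theorem 1. Estimate its values and gradients by (6), using $T$ frames of length $\lceil\log^2T\rceil$. Return the candidate with the smallest plug-in estimate of $\min_{\lambda\ge0,\ \|\lambda\|_1\le2L/\nu}\mathcal R$. The total cost is $\tilde O(T)$.

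For large $T$, some grid value $N^*=\tilde\Omega(T^{1/(2+\max\{1,1/\gamma\})})$ satisfies $\bar\beta(T/N^{*2})\le1/q_{N^*}$. Appendix B allows an arbitrary earlier history, so the proof of Theorem 1 applies to these $N^*$ epochs. Their candidate has residual at most $10/(pN^*)$ with probability at least $1-2p$.

Regard each validation sample as $N^*$ batches of size $T/N^*$. By (15) in Appendix B, its expected errors are $O(\log^4T/N^*)$. The minimized residual is Lipschitz in the values and gradients. Summing over the $m+1$ candidates and applying Markov's inequality, selection loses at most $O(\log^5T/(pN^*))$ with probability at least $1-p$. ∎

## V. Optimality of the Interaction Cost

**Theorem 2** *(Lower bound).* Fix $\gamma\in(0,1]$. For every sufficiently small $\epsilon$, there are a policy class of dimension polynomial in $1/\epsilon$ and a finite family of DP-CMDPs with these properties:

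1. Each member has a three-state Markov context and satisfies Assumption 1 with $\beta(l)=(1+l)^{-\gamma}$, $K=1$, and absolute constants $G,L,c_\rho,\rho$. It is $1$-regular, and every policy is feasible.
2. Any learner using at most
$$c_\gamma\big(\epsilon\log^2(1/\epsilon)\big)^{-2-1/\gamma}$$
timeslots returns an $\epsilon$-KKT point with probability at most $1/4$ on some member. Here $c_\gamma>0$ depends only on $\gamma$.

The learner may know the family, observe the states and contexts, and choose arbitrary actions.

The construction hides a word whose letters are disclosed one at a time. Revealing progress only on rare events is an idea from [26], and alternating odd and even links between states of a Markov chain is used in [27]. We realize both with a known policy class whose score moments are bounded.

### A. Construction

For a large integer $J$, let $M=\lceil2J^{2+1/\gamma}\rceil$, $A=12JM$, and $D=2+\log(3A)$. Define

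$$\Theta=\Big\{(\theta_{j,h})_{1\le j\le J,\ 0\le h\le M}:\ \theta_{j,h}\ge0,\ \ \sum_{h=0}^M\theta_{j,h}=D\text{ for all }j\Big\}.$$

A state is either $\perp$ or a pair $(j,h)\in[J]\times[M]$, and $x_1=\perp$. An action consists of a guess and two bits, which the policy draws independently given the state.

- **Guess.** Scan the levels $j=J,\ldots,1$. At level $j$, stop and output $(j,h)$, $h\in[M]$, with probability
$$\varpi_{j,h}=\frac{e^{\theta_{j,h}}}{A+\sum_{h'=1}^Me^{\theta_{j,h'}}}.$$
Otherwise pass to the next level. If all levels are passed, output $(0,0)$.
- **First bit.** $b_1=1$ with probability $\frac14+\frac1{2JD}\sum_j\theta_{j,0}$.
- **Second bit.** $b_2=1$ with probability $\frac14+\frac{\theta_{j,h}}{2D}$ in state $(j,h)$, and with probability $\frac12$ in state $\perp$.

The context takes values in $\{0,1,*\}$ and starts from the law $(\frac1{4J},\frac1{4J},1-\frac1{2J})$. In each timeslot it is redrawn from this law with probability $J^{-1/\gamma}$, and otherwise stays unchanged.

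A member of the family is indexed by $w\in[M]^J$, with $w_0=0$. The guesses $(j,w_j)$ are called *correct*. If the guess is $(j,w_j)$ with $j<J$ and $z_t=j\bmod2$, the next state is $(j+1,w_{j+1})$. Otherwise the next state is $\perp$. Let $C_1\equiv-1$ and

$$-3C_0=\sum_{j=0}^J\frac jJ\,\mathbf 1\{\text{guess}=(j,w_j)\}+b_2\mathbf 1\{x\ne\perp\}+\frac{b_1}{16D}.$$

**Lemma 5** *(Properties of the hard instances).* These instances satisfy item 1) of Theorem 2. Moreover, if $\theta_{J,w_J}\le1$, then $\mathcal R(\theta,\lambda)\ge1/(192JD^2)$ for every $\lambda\ge0$.

*Proof:* See Appendix D. ∎

### B. Proof of Theorem 2

Since $D=O_\gamma(\log J)$, we can choose $J$ of order $1/(\epsilon\log^2(1/\epsilon))$ with $\epsilon<1/(192JD^2)$. Draw $w$ uniformly, and consider a learner using $T\le J^{2+1/\gamma}/8$ timeslots.

Its output has at most $D$ letters $h$ with $\theta_{J,h}>1$. Append the corresponding guesses $(J,h)$ to its actions, without further state transitions. By Lemma 5, success requires one of them to be correct.

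Call a correct guess at a level $j\ge1$ *lucky* if $(j,w_j)$ has not yet appeared as a state. Fix the context path and the learner's random seed. Given a history without lucky guesses, each undisclosed letter is uniform among the letters not yet tried at its level. For large $J$, the probability of any lucky guess is thus at most

$$\frac{T+D}{M-T-D}\le\frac18.$$

Without a lucky guess, success requires all $J$ letters to be disclosed in order. There must then be times $t_0<\cdots<t_{J-1}\le T$ with $z_{t_j}=j\bmod2$. This needs at least $J-1$ redraws that land in $\{0,1\}$. The expected number of such redraws is at most $TJ^{-1/\gamma}/(2J)\le J/16$. By Markov's inequality, this event has probability at most $1/8$.

The success probability averaged over $w$ is therefore at most $1/4$, so the same bound holds for some $w$. ∎

## VI. Conclusion

A hidden and slowly mixing traffic context does not prevent exact KKT convergence. For mixing coefficients of order $l^{-\gamma}$ with $0<\gamma\le1$, the worst-case dimension-free cost of an $\epsilon$-KKT point of a regular problem with a feasible start is $\tilde\Theta(\epsilon^{-2-1/\gamma})$ timeslots. Knowing $\gamma$ or observing the context does not change this exponent. For $\gamma>1$, we prove the upper bound $\tilde O(\epsilon^{-3})$ and claim no matching lower bound.

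## Appendix A: Proof of Lemma 1

Fix $\theta$, $\mathbf z$, and $k$. By Assumption 1-3), changing the first state changes $F^H$ by at most $2c_\rho\rho^{H-1}$.

By (5), $\nabla F^H=\sum_{t=1}^H\mathbb E\,h_t(x_t)$, where $h_t(y)=\mathbb E[\tilde C\psi_t\mid x_t=y]$. The function $\mathbb E[\tilde C\mid x_t,a_t]$ has oscillation at most $2c_\rho\rho^{H-t-1}$, and $\mathbb E[\psi_t\mid x_t]=0$. Hence

$$\|h_t(y)\|\le2Gc_\rho\rho^{H-t-1}.\tag{12}$$

Changing the first state moves the law of $x_t$ by at most $c_\rho\rho^{t-1}$. It therefore changes $\nabla F^H$ by at most $4Gc_\rho^2H\rho^{H-2}$. This proves the first inequality.

For a frame of length $H+1$,

$$F^{H+1}(\theta;x,z_{1:H+1})=\mathbb E\,F^H(\theta;x_2,z_{2:H+1}),$$
$$\nabla F^{H+1}(\theta;x,z_{1:H+1})=h_1(x)+\mathbb E\,\nabla F^H(\theta;x_2,z_{2:H+1}),$$

where $\|h_1(x)\|=O(\rho^H)$ by (12). Replace $x_2$ by $x$ using the first inequality, and average over the shift-invariant law $\mathbb Q$. Consecutive functions $\mathbb E_{\mathbb Q}F^H$, and their gradients, then differ by $O(H\rho^H)$ uniformly on $\Theta$. They converge in $C^1$ at this rate to a function $f$ that does not depend on $x$. We take $\nabla f$ to be the limit of the gradients, which fixes its meaning if $\Theta$ has empty interior.

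Finally, for $t\ge H$, Assumption 1-4) gives

$$|\mathbb E_\theta C(x_t,a_t)-f(\theta)|\le2\kappa_H+2\beta(t-H+1).$$

Letting $t\to\infty$ and then $H\to\infty$ identifies $f$ with the average cost in (1). ∎

## Appendix B: Proof of Lemma 2

*Step 1: Decoupling.* Let $\mathcal F_t$ be the full history through timeslot $t$, including $z_{1:t}$ and $x_{t+1}$. It is a function of $z_{1:t}$ and of seeds independent of the context. Let $V$ be $\mathcal F_t$-measurable, and let $h$ be bounded with $\mathbb E_{\mathbb Q}h(V,\cdot)=0$ for each fixed value of $V$. Assumption 1-4) gives

$$|\mathbb E\,h(V,z_{t+l:\infty})|\le2\|h\|_\infty\,\beta(l).\tag{13}$$

*Step 2: One batch.* Let $\mathcal F$ be the history before a batch. The batch starts at a deterministic time, and its parameters $\theta,u$ are $\mathcal F$-measurable. Consider any of the three frame statistics $Y$ and its target $y$:

$$(Y,y)=(\tilde C_k,\ f_k(\theta)),\qquad(\tilde C_kS,\ \nabla f_k(\theta)),\qquad\Big(\tilde C_kWu,\ \frac{\nabla f_k(\theta+\mu u)-\nabla f_k(\theta)}\mu\Big).$$

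Given any first state and contexts, Minkowski's inequality gives $\|S\|_{L^4}\le GH$, and hence $\|Y\|_{L^2}\le\sigma\triangleq2G^2H^2$. By (5) and integration over $\tau$, the conditional mean of $Y$ is the expression for $y$ with $f_k$ replaced by $F_k^H$. Let $\phi(\mathbf z)$ be this mean at a fixed reference state. It depends on $(\theta,u)$, and $\|\phi\|\le\sigma$.

Let $\mathcal G_j$ contain the history before frame $j$ and the entire context path. Let $\mathbf z_j$ be the contexts in frame $j$. Decompose

$$Y_j-y=X_j+Z_j+e_j,\qquad X_j=Y_j-\mathbb E[Y_j\mid\mathcal G_j],\qquad Z_j=\phi(\mathbf z_j)-\mathbb E_{\mathbb Q}\phi.$$

Lemma 1 gives $\|e_j\|\le4q\kappa_H$. Denote batch averages by $\bar X$ and $\bar Z$, and write $\bar\beta=\bar\beta(B)$. The $X_j$ are martingale differences, so

$$\mathbb E[\bar X\mid\mathcal F]=0,\qquad\mathbb E\|\bar X\|^2\le\sigma^2/B\le\sigma^2\bar\beta.$$

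For $j<j'$, frame $j'$ starts at lag at least $j'-j$ from the end of frame $j$. Applying (13) with $V=(\theta,u,Z_j)$ gives $|\mathbb E\langle Z_j,Z_{j'}\rangle|\le8\sigma^2\beta(j'-j)$. Since also $\|Z_j\|\le2\sigma$, we obtain $\mathbb E\|\bar Z\|^2\le16\sigma^2\bar\beta$.

Next, let $\omega$ be the unit vector along $\mathbb E[\bar Z\mid\mathcal F]$, or zero if this vector vanishes. Applying (13) with $V=(\theta,u,\omega)$ gives $\mathbb E\langle\omega,Z_j\rangle\le4\sigma\beta(j)$. Hence $\mathbb E\|\mathbb E[\bar Z\mid\mathcal F]\|\le4\sigma\bar\beta$.

The batch error $\xi=B^{-1}\sum_jY_j-y$ consequently satisfies

$$\mathbb E\|\mathbb E[\xi\mid\mathcal F]\|\le4\sigma\bar\beta+4q\kappa_H,\qquad\|\xi\|_{L^2}\le5\sigma\sqrt{\bar\beta}+4q\kappa_H.\tag{14}$$

*Step 3: Successive batches.* Consider $j\le q$ successive batches, with parameters that may be chosen adaptively. Split each error into its conditional mean given the preceding history and a martingale difference. By (14) and orthogonality,

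$$\mathbb E\Big\|\frac1q\sum_{i=1}^j\xi_i\Big\|\le4\sigma\bar\beta+5\sigma\sqrt{\bar\beta/q}+8q\kappa_H.\tag{15}$$

Each error in (6) is a sum of this form. By (7), each $\hat g_{k,i}-\nabla f_k(\theta_i)$ is a sum of two such terms. Finally, $\sqrt{\bar\beta/q}\le\bar\beta+1/q$, $\sigma=O(\log^4q)$, and $q\kappa_H=O(H/q)$ because $q^2\rho^{\log^2q}$ is bounded. Summing over $k$ proves the lemma. ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Fix an epoch. The value update in (7) and Taylor's inequality, whose remainders total at most $qL\mu^2/2$, give

$$|\hat f_{k,i}-f_k(\theta_i)|\le\mathcal E_n,\qquad0\le i\le q.\tag{16}$$

Let $\hat\Phi_i=\hat f_{0,i}+2\alpha\sqrt{\hat v_i+\delta}$ and $\hat\chi_i=\hat m_i(0)-\hat m_i(u_i)$. Concavity of the square root, the value update, and convexity of $\hat m_i$ give

$$\hat\Phi_{i+1}-\hat\Phi_i\le\mu\hat g_{0,i}^\top u_i+\Lambda_i(\hat v_{i+1}-\hat v_i)=\hat m_i(\mu u_i)-\hat m_i(0)\le-\mu\hat\chi_i.$$

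Put $\bar\Lambda=\alpha^2\ell_n$, so that $\bar\Lambda\ge\max\{1,\Lambda_i\}$. By (16),

$$|\hat\Phi_i-\Phi_n(\theta_i)|\le2\bar\Lambda\mathcal E_n,\qquad\chi_{n,i}\le\hat\chi_i+2\bar\Lambda\Big(\mathcal E_n+\max_k\|\hat g_{k,i}-\nabla f_k(\theta_i)\|\Big).$$

Summing over $i<j$ yields

$$\Phi_n(\theta_j)+\mu\sum_{i<j}\chi_{n,i}\le\Phi_n(\theta_0)+8\bar\Lambda\mathcal E_n.$$

Since $\Phi_{n+1}\le\Phi_n$, these inequalities telescope over the epochs. ∎

*Proof of Lemma 4.* If $\chi>L$, take $\lambda=0$. Then $\mathcal R\le L+1\le2\chi$.

Suppose $\chi\le L$. Write the penalty in $m_{\theta,\Lambda}$ as a maximum over $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda$. The minimax theorem for bi-affine functions on compact convex sets gives such a $\lambda$ with

$$\chi=\Gamma(\theta,\lambda)+(\Lambda-\|\lambda\|_1)v+\sum_k\lambda_k(v-f_k).\tag{17}$$

All three terms are non-negative. Testing $\Gamma$ with the direction that attains $s=s(\theta)$ gives

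$$\Gamma\ge-L+s\|\lambda\|_1-\sum_k\lambda_k(v-f_k).$$

Together with (17), this shows that $\|\lambda\|_1\le2L/s\le\Lambda/2$. Since $|f_k|\le(v-f_k)+v$, (17) now gives $\Gamma+\sum_k\lambda_k|f_k|\le\chi$. Moreover, $s\le1+L\le2L$ implies $\Lambda\ge2$, so (17) also gives $v\le\chi$. ∎

## Appendix D: Proof of Lemma 5

*Step 1: The assumptions.* The costs lie in $[-1,1]$, while $v\equiv0$ and $s\equiv1$. The law of the next state does not depend on the current state, so Assumption 1-3) holds with $c_\rho=1$ and $\rho=1/2$.

Put $\tau=J^{1/\gamma}$. The $\beta$-mixing coefficient of the context at lag $l\ge1$ is

$$(1-1/\tau)^l\sum_z\Pr(z)\big(1-\Pr(z)\big)\le e^{-l/\tau}/J\le(1+l)^{-\gamma}.$$

The last step uses $(1+l)^\gamma\le\tau^\gamma(1+l/\tau)^\gamma\le Je^{l/\tau}$.

Let $P_j$ be the probability that the scan passes all levels above $j$. If it stops at level $j$, the squared norm of its score is at most

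$$2+\sum_{l>j}\|\varpi_{l,\cdot}\|_1\le2+\log(1/P_j).$$

The stopping level is at most $j$ with probability $P_j$. Hence $\log(1/P_j)$, evaluated at the stopping level, is stochastically dominated by a unit exponential variable. The fourth moment of this score is therefore at most $10$. The Hessian of the log-probability is block diagonal with norm at most one.

On the open set where all coordinates lie in $(-D/4,5D/4)$, the bit probabilities are affine, lie in $[1/8,7/8]$, and have gradients of norm at most one. Assumption 1-2) thus holds with an absolute constant $G$. Since $f_0$ is the mean of $\tilde C_0$ for a frame of length two, (5) gives Assumption 1-5) with $L=8G^2$.

*Step 2: The gradient.* Let $p_j$ be the probability of the guess $(j,w_j)$. The average reward $\Psi=-3f_0$ equals

$$\Psi=\sum_{j=0}^Jp_jr_j+g\sum_{j=1}^J\theta_{j,0}+\text{const},\qquad g=\frac1{32JD^2},$$

where $r_J=1$ and

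$$r_j=\frac jJ+\frac1{4J}\Big(\frac14+\frac{\theta_{j+1,w_{j+1}}}{2D}\Big),\qquad j<J.$$

In particular, $r_j\ge0$ and $r_j-r_l\ge(j-l)/(2J)$ for $l<j$.

For $j,h\ge1$, we have $\partial\log p_l/\partial\theta_{j,h}=\mathbf 1\{(l,w_l)=(j,h)\}-\varpi_{j,h}\mathbf 1\{l\le j\}$. Thus $\partial\Psi/\partial\theta_{j,h}\le0$ for incorrect letters $h\ge1$, while $\partial\Psi/\partial\theta_{j,0}=g$. Using $P_j\ge\sum_{l\le j}p_l$ and $\varpi_{j,w_j}\ge p_j$, we also get

$$d_j\triangleq\frac{\partial\Psi}{\partial\theta_{j,w_j}}=\varpi_{j,w_j}\Big(P_jr_j-\sum_{l\le j}p_lr_l\Big)+\frac{p_{j-1}}{8JD}\ge p_j\sum_{l<j}p_l\frac{j-l}{2J}+\frac{p_{j-1}}{8JD}.\tag{18}$$

*Step 3: An improving direction.* Let $\theta_{J,w_J}\le1$. It suffices to find $u\in U(\theta)$ with $\nabla\Psi^\top u\ge g/2$, because then $\mathcal R\ge\Gamma\ge g/6$.

If the incorrect letters at some level $j$ have total mass at least one, move mass $1/2$ from them to $\theta_{j,0}$. This direction has the required property.

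Otherwise, every incorrect guess, and also $(J,w_J)$, has probability at most $e/A$. Hence $\sum_{j<J}p_j\ge1-JMe/A\ge3/4$. Let $m$ be the smallest index with $\sum_{l\le m}p_l\ge1/4$. Then $m<J$ and $\sum_{l\ge m}p_l\ge1/2$. By (18),

$$\sum_{j>m}\frac{d_j}{j-m}\ge\frac1{8J}\sum_{j>m}p_j+\frac{p_m}{8JD}\ge\frac1{16JD}.$$

Since $\sum_{j>m}(j-m)^{-1}\le1+\log J\le D$, some $j>m$ has $d_j\ge2g$.

The scan passes this level with probability at least $1/4$, so $\theta_{j,w_j}\le\log(3A)=D-2$. The incorrect letters at this level have mass less than one, so $\theta_{j,0}\ge1$. Moving mass $1/2$ from $\theta_{j,0}$ to $\theta_{j,w_j}$ is therefore admissible, and it gives $\nabla\Psi^\top u=(d_j-g)/2\ge g/2$. ∎
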